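\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\title{Lower Bounds for Exact Averaging over Bayesian Networks Using Bits-Back Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian learning of a network structure requires a weighted sum over all directed acyclic graphs on $n$ nodes. The largest term can be found in time $2^n$, up to polynomial factors, and it has been open whether the sum can be computed as quickly. We give a negative answer, conditional on the hardness of Max-Cut. We prove that an algorithm with running time $c^n$ for the sum, or for the posterior probability of an edge, computes the partition function of any Boltzmann machine with $m$ units in time $2^{m\log_3 c}$, again up to polynomial factors. For every $c<3^{2/3}\approx 2.08$ this would solve Max-Cut faster than Williams's algorithm, even if the exponent of matrix multiplication is two. The reduction rests on a partition of the Boolean cube into subcubes, no three of which are parallel. As an application we derive the same bound, from Max-Cut on graphs of bounded degree, for the BDeu score with a uniform prior, bounded in-degree and polynomially many observations.
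\end{abstract}

\begin{keywords}
Bayesian Networks, Model Averaging, Multi-Subset Transform, Conditional Lower Bounds, Bits-Back Coding
\end{keywords}

\begin{AMS}
68Q17, 68Q32, 62H22, 05C20
\end{AMS}

\section{Introduction}
Most Bayesian methods for learning the structure of a Bayesian network give each directed acyclic graph (DAG) a weight that is a product of local terms, one for each node and its parents \cite{hgc}. The marginal likelihood of the data is the sum of these weights over all DAGs, and the posterior probability of an edge is a ratio of two such sums. Averages of this kind are more informative than a single best graph when the data leave the structure uncertain \cite{fk}.

The best graph on $n$ nodes can be found in time $O^*(2^n)$ by dynamic programming over the prefixes of a topological order \cite{ott,sm}. Here $O^*$ hides polynomial factors. Koivisto and Sood \cite{ks} showed that the same time suffices for averaging if the sum runs over pairs of a graph and an order. The map from such pairs to graphs is many-to-one. This does not affect a maximum, but in a sum it counts the empty graph $n!$ times and a complete DAG once, and so it distorts the prior.

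Tian and He \cite{th} counted every graph once by inclusion and exclusion, in time $O^*(3^n)$. Koivisto and R\"oysk\"o \cite{kr} isolated the expensive step, which they call the multi-subset transform, and reduced its cost to $O(2.985^n)$ operations with fast matrix multiplication. They left open whether $O^*(2^n)$ operations suffice or whether this is ``a substantially harder problem not admitting a nearly linear-time algorithm.'' The related task of drawing a graph from the posterior is treated in \cite{tvk,hk24}. On the negative side, optimization is NP-hard \cite{chickering} and the sum is \#P-hard \cite{hk23}. These results do not distinguish between bases, and we know of no earlier lower bound, even a conditional one, with a base above $2$. Can exact averaging be as fast as optimization?

We show that it cannot, unless there is a large improvement for Max-Cut. The fastest algorithm we know for general graphs on $m$ vertices is that of Williams \cite{williams}. It takes time $2^{\omega m/3+o(m)}$, where $\omega\ge2$ is the exponent of matrix multiplication. We prove that averaging in time $O^*(c^n)$ solves Max-Cut in time $O^*(2^{m\log_3c})$. For $c=2$ this is $O(1.549^m)$, while Williams's bound exceeds $1.587^m$ even if $\omega=2$. The reduction is unconditional. Only its reading as a lower bound needs a hypothesis.

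The proof packs about $1.585n$ binary variables into $n$ nodes. The packing borrows the bits-back argument of Hinton and van Camp \cite{hvc}, in the form given to it by Townsend, Bird and Barber \cite{tbb} with the asymmetric numeral systems of Duda \cite{duda}. We begin with the necessary facts about sums over DAGs and with a small example. We then construct the reduction, and finally realize the hard instances by data under a standard score.

\section{Background}\label{sec:background}
This section defines the problems and gives two lemmas that allow us to design weights freely. We write $[b]=\{1,\dots,b\}$, and $1_U$ for the indicator vector of a set $U$.

\begin{definition}
Let $V$ be a set of $n$ nodes, with a weight $w_v(P)$ for each $v\in V$ and $P\subseteq V\setminus\{v\}$. Put
\begin{equation}
 Z(w)=\sum_G\prod_{v\in V}w_v(G_v),
\end{equation}
where $G$ runs over the DAGs on $V$ and $G_v$ is the parent set of $v$. The weights have in-degree $d$ if $w_v(P)=0$ whenever $|P|>d$. If they are nonnegative and $Z(w)>0$, the posterior gives $G$ the probability $\prod_v w_v(G_v)/Z(w)$.
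\end{definition}

\begin{definition}
An algorithm for $Z$, or for the posterior probability of a given edge, has base $c$ if it returns the exact value in time $c^n(n+L)^{O(1)}$ on nonnegative integer weights of at most $L$ bits.
\end{definition}

We assume $c\ge2$ throughout. Algorithms that compute $Z$ by ring operations are covered, since they can be run modulo $2^{n^2+nL+1}$, which exceeds $Z$. Randomized algorithms with bounded error are covered by repeating each call and taking the majority, in which case the conclusions concern randomized algorithms too.

The first lemma unrolls the recurrence of Robinson \cite{robinson}, in the weighted form of \cite{th}.

\begin{lemma}\label{lem:layers}
Let $F_v(S)=\sum_{P\subseteq S}w_v(P)$ for $S\subseteq V\setminus\{v\}$. Then
\begin{equation}\label{eq:layers}
 Z(w)=\sum_{k\ge1}\ \sum_{\emptyset=S_0\subsetneq\dots\subsetneq S_k=V}
 (-1)^{n-k}\prod_{i=1}^k\ \prod_{v\in S_i\setminus S_{i-1}}F_v(S_{i-1}).
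\end{equation}
Every family of functions $F_v$ arises from some signed weights. If $F_v(S)$ depends only on $S\cap D_v$, then $w_v(P)=0$ unless $P\subseteq D_v$.
\end{lemma}

\begin{proof}
Let $Z_S$ be the sum over DAGs on $S$, with $Z_\emptyset=1$. The DAGs on $S$ in which all nodes of $I$ are sinks have total weight $Z_{S\setminus I}\prod_{v\in I}F_v(S\setminus I)$. Every nonempty DAG has a sink, so inclusion and exclusion gives
\begin{equation}\label{eq:rec}
 Z_S=\sum_{\emptyset\ne I\subseteq S}(-1)^{|I|-1}Z_{S\setminus I}
 \prod_{v\in I}F_v(S\setminus I).
\end{equation}
Iteration gives (\ref{eq:layers}). The other claims follow from M\"obius inversion,
\begin{equation}\label{eq:mobius}
 w_v(P)=\sum_{S\subseteq P}(-1)^{|P\setminus S|}F_v(S).
\end{equation}
If $P$ has an element outside $D_v$, the terms with and without it cancel.
\end{proof}

All the sums (\ref{eq:mobius}) can be computed with $O^*(2^n)$ subtractions, by inverting one coordinate at a time. Negative weights are removed by interpolation, a standard device in counting reductions \cite{valiant}.

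\begin{lemma}\label{lem:signs}
An algorithm of base $c$ for $Z$, or for edge posteriors, yields an algorithm that computes $Z$ on signed integer weights in time $c^n(n+L)^{O(1)}$. The same holds when all problems are restricted to in-degree $d$.
\end{lemma}

\begin{proof}
Suppose first that we can compute edge posteriors, and let $w\ge0$. Repeatedly select a new node that has a parent set of positive weight among the nodes already selected. If this process stops early, then $Z=0$. Otherwise it gives a DAG $G$ of positive weight. For each ordered pair of nodes in turn, compute the probability of agreeing with $G$ on that edge, and set the weights of the disagreeing parent sets to zero. The product of these probabilities is $\prod_vw_v(G_v)/Z$, which determines $Z$.

Now write signed weights as $w=w^+-w^-$ with $w^\pm=\max(\pm w,0)$. The polynomial $y\mapsto Z(w^++yw^-)$ has degree at most $n$. Its values at $y=0,\dots,n$ determine its value at $y=-1$. Neither step increases the in-degree.
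\end{proof}

\begin{definition}
A Boltzmann machine with $m$ units is given by positive rationals $\theta_{ij}=\theta_{ji}$, $i,j\in[m]$. Its weight function and partition function are
\begin{equation}
 W(z)=\prod_{i\le j}\theta_{ij}^{z_iz_j},\qquad Y=\sum_{z\in\{0,1\}^m}W(z).
\end{equation}
We use the formula for $W$ on all of $\mathbb Z^m$. The machine has degree $\Delta$ if for every $i$ there are at most $\Delta$ indices $j\ne i$ with $\theta_{ij}\ne1$.
\end{definition}

Given a graph, put $\theta_{ii}=x^{\deg i}$, put $\theta_{ij}=x^{-2}$ on edges, and put $\theta_{ij}=1$ otherwise. Then $Y$ is a polynomial in $x$ whose coefficient of $x^k$ counts the cuts of size $k$. Its value at $x=2^{m+1}$ reveals all coefficients and solves Max-Cut. We use the following two hypotheses.
\begin{itemize}
\item[(H1)] There is no $\gamma<2/3$ such that Max-Cut can be solved in time $O(2^{\gamma m})$.
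\item[(H2)] There is no $\gamma<2/3$ such that, for every $\Delta$, Max-Cut on graphs of maximum degree $\Delta$ can be solved in time $O(2^{\gamma m})$.
\end{itemize}
Hypothesis (H1) holds if the exponent of Williams's algorithm is optimal, whatever the value of $\omega$. The difficulty of improving that algorithm has served as evidence of hardness before; see \cite{abv}. Hypothesis (H2) is stronger. The algorithms designed for sparse graphs in \cite{gk} do not contradict it, since their exponents tend to $1$ as $\Delta$ grows.

\section{An Illustrative Example}\label{sec:example}
Consider the chains with three steps in (\ref{eq:layers}). Each is described by two nested sets $T\subseteq U$, and each node of the middle layer contributes a factor that may depend on all of $T$. This suggests sums of the form
\begin{equation}\label{eq:nested}
 \sum_{T\subseteq U\subseteq[b]}h(T)\,g(U)\prod_{v\in U\setminus T}f_v(T),
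\end{equation}
which we call \emph{nested sums}. We show in the next section that they reduce to sums over DAGs on $b+3$ nodes.

A nested sum has $3^b$ terms, and it can hold any pairwise Markov random field with positive potentials on $b$ variables with three states. Identify the states of $v$ with membership in $T$, in $U\setminus T$ and in $[b]\setminus U$. With $t=1_T$ and $u=1_U$, their indicators are $t_v$, $u_v-t_v$ and $1-u_v$. Each entry of a pairwise potential is raised to a product of two such indicators. After expanding the products, every factor depends only on $T$, depends only on $U$, or has an exponent $\pm t_ju_v$. A factor of the last kind goes into $f_v(T)$ when $v\notin T$, and into $h(T)$ when $v\in T$.

For binary variables the obvious encoding wastes a state. It uses one element per variable and cannot give a base above $2$. To see how to do better, take $b=2$ and a Boltzmann machine with four units. Fixing $z_3$ and $z_4$ gives four nested sums, each using only $T=\emptyset$. Consider instead the following partition of $\{0,1\}^4$, where a star marks a free coordinate.
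\[
\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{\text{first sum}}&\multicolumn{2}{c}{\text{second sum}}\\
 T&\text{subcube}&\beta&\text{subcube}&\beta\\ \hline
 \emptyset&{*}{*}00&(0,0,0,0)&{*}{*}01&(0,0,0,1)\\
 \{1\}&0{*}10&(-1,0,1,0)&1{*}10&(0,0,1,0)\\
 \{2\}&{*}011&(0,-1,1,1)&{*}111&(0,0,1,1)
\end{array}
\]
Each subcube consists of the points $\beta+1_U$ with $T\subseteq U\subseteq[2]$. Since the exponents of $W$ are quadratic,
\begin{equation}\label{eq:shift}
 W(\beta+1_U)=W(\beta)\,W(1_U)\prod_{v\in U}\zeta_v(\beta),\qquad
 \zeta_v(\beta)=\theta_{vv}^{2\beta_v}\prod_{j\ne v}\theta_{vj}^{\beta_j}.
\end{equation}
The factor $W(1_U)$ is the same for every subcube and can serve as $g(U)$. Subcubes with different sets $T$ therefore fit into one nested sum, and two sums suffice. The cost is governed by the largest number of parallel subcubes in the partition.

\section{Reduction with a Bits-Back Partition}\label{sec:reduction}
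We now show that two nested sums on $b$ elements hold $\lfloor b\log_23\rfloor$ binary variables. The extra variables form a register that decides which of the first $b$ coordinates are fixed. Whenever a coordinate is fixed, its value is returned to the register and helps to make the later decisions.

\begin{lemma}\label{lem:tiling}
Let $\ell=\lfloor b\log_23\rfloor$. There are a set $\mathcal T$ of pairs $(\sigma,T)$, with $\sigma\in\{0,1\}$ and $T\subseteq[b]$, and vectors $\beta^\sigma(T)\in\{-1,0,1\}^\ell$, such that
\[
 (\sigma,T,U)\mapsto\beta^\sigma(T)+1_U,\qquad
 (\sigma,T)\in\mathcal T,\quad T\subseteq U\subseteq[b],
\]
is a bijection onto $\{0,1\}^\ell$. Membership in $\mathcal T$ and the vectors $\beta^\sigma(T)$ are computable in time polynomial in $b$.
\end{lemma}

\begin{proof}
Given $z\in\{0,1\}^\ell$, let $r_0$ be the integer with binary digits $z_{b+1},\dots,z_\ell$. Then $0\le r_0<2^{\ell-b}\le(3/2)^b$. For $i=1,\dots,b$ write $r_{i-1}=3q_i+s_i$ with $s_i\in\{0,1,2\}$, and put
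\[
 r_i=\begin{cases}2q_i+s_i&\text{if }s_i\in\{0,1\},\\ 2q_i+z_i&\text{if }s_i=2.\end{cases}
\]
Let $T=\{i:s_i=2\}$ and $\sigma=r_b$. In all cases $r_i-1\le\frac23(r_{i-1}-1)$. Hence $r_b\le1+(2/3)^b(r_0-1)<2$, so $\sigma\in\{0,1\}$. Let $\mathcal T$ be the set of pairs that occur.

The process can be reversed from $(\sigma,T)$. Indeed $q_i=\lfloor r_i/2\rfloor$, and the parity of $r_i$ is $z_i$ if $i\in T$ and $s_i$ otherwise. Thus $(\sigma,T)$ determines $r_0$ and the coordinates of $z$ in $T$. The coordinates in $[b]\setminus T$ are never read. The points leading to $(\sigma,T)\in\mathcal T$ therefore form a subcube whose free coordinates are exactly $[b]\setminus T$.

Let $z^0$ be the point of this subcube whose free coordinates vanish, and put $\beta^\sigma(T)=z^0-1_T$. The subcube consists of the points $z^0+1_{U\setminus T}=\beta^\sigma(T)+1_U$. Finally, the reversed process can be run from any pair, and the pair lies in $\mathcal T$ exactly when the process ends with $r_0<2^{\ell-b}$.
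\end{proof}

Next we turn nested sums into sums over DAGs. To control the in-degree we divide the elements into blocks, and force neighboring blocks to advance through (\ref{eq:layers}) together.

\begin{lemma}\label{lem:three}
Let $V_1,\dots,V_p$ be disjoint blocks of $b$ elements, with an adjacency relation that is reflexive, symmetric and connected. For each $k$, let $h_k$, $g_k$ and $f_v$ $(v\in V_k)$ be functions of a subset of $\bigcup_jV_j$ that depend only on its part in the blocks adjacent to $V_k$. Fix integers $0\le t_k\le u_k\le b$. There are signed weights on $n=p(b+3)$ nodes such that
\begin{equation}\label{eq:three}
 (-1)^{n-3}Z(w)=\sum_{T\subseteq U}\ \prod_{k=1}^ph_k(T)g_k(U)\prod_{v\in U\setminus T}f_v(T),
\end{equation}
where the sum is restricted by $|T\cap V_k|=t_k$ and $|U\cap V_k|=u_k$ for all $k$. Every $F_v(S)$ is $0$, $1$ or a value of one of the given functions. If each block is adjacent to at most $\delta$ blocks, then each $F_v$ depends on at most $\delta(b+3)$ nodes.
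\end{lemma}

\begin{proof}
Add three markers $a_k^1,a_k^2,a_k^3$ to block $k$. For a set $S$ of nodes, say that block $k$ is
\begin{itemize}
\item at stage $0$ if it has no node in $S$;
\item at stage $1$ if its part in $S$ consists of $a_k^1$ and $t_k$ elements of $V_k$;
\item at stage $2$ if its part in $S$ consists of $a_k^1,a_k^2$ and $u_k$ elements of $V_k$.
\end{itemize}
Otherwise it is at no stage. For a node $v\notin S$ of block $k$, put $F_v(S)=0$ unless all blocks adjacent to $k$, including $k$, are at one common stage. In that case define $F_v(S)$ by the following table, where $X$ is $S$ without its markers.
\[
\begin{array}{c|cccc}
 \text{stage}&v\in V_k&v=a_k^1&v=a_k^2&v=a_k^3\\ \hline
 0&1&1&0&0\\
 1&f_v(X)&&h_k(X)&0\\
 2&1&&&g_k(X)
\end{array}
\]
The blank entries do not occur, because $v\notin S$. Define $w$ by (\ref{eq:mobius}).

Consider a chain with a nonzero term in (\ref{eq:layers}). A block can receive nodes only when it is at a stage. Each stage fixes the size of the block's part, so the block then leaves that stage permanently. The marker $a_k^j$ must enter at some step, and can enter only from stage $j-1$. Hence block $k$ receives nodes at exactly three steps $\tau_1(k)<\tau_2(k)<\tau_3(k)$, and it leaves stage $j-1$ at step $\tau_j(k)$.

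If $k'$ is adjacent to $k$, then $k'$ is at stage $j-1$ just before step $\tau_j(k)$. Thus $\tau_j(k')\ge\tau_j(k)$, and symmetry gives equality. By connectedness all blocks advance at the same three steps. Every step adds a node, so there are no other steps. The chain therefore has
\[
 S_1=T\cup\{a_k^1:k\in[p]\},\qquad S_2=U\cup\{a_k^1,a_k^2:k\in[p]\},
\]
with $T\subseteq U$ of the prescribed sizes. Conversely, each such pair defines a chain, whose term is $(-1)^{n-3}$ times the summand in (\ref{eq:three}).
\end{proof}

\begin{theorem}\label{thm:main}
The following hold, up to factors polynomial in the length of the input.
\begin{itemize}
\item[\rm(a)] Suppose that $Z$, or the posterior probability of an edge, has an algorithm of base $c$. Then the partition function of a Boltzmann machine with $m$ units can be computed in time $2^{m\log_3c}$. That of a pairwise field with positive rational potentials on $m$ three-state variables can be computed in time $c^m$.
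\item[\rm(b)] Suppose only that such an algorithm exists for each fixed in-degree. Then for all fixed $\Delta$ and $\varepsilon>0$, the partition function of a Boltzmann machine of degree $\Delta$ can be computed in time $2^{(\log_3c+\varepsilon)m}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $b$, and put $\ell=\lfloor b\log_23\rfloor$ and $p=\lceil m/\ell\rceil$. Add units with all parameters equal to $1$ until there are $p\ell$ units. This multiplies $Y$ by a known power of two. Divide the units into $p$ groups of $\ell$, and let $V_k$ consist of the first $b$ units of group $k$. Call $k$ and $k'$ adjacent if $|k-k'|\le1$ or if some parameter between the two groups differs from $1$. Write $W=\prod_kW_k$, where $W_k$ collects the factors with $i\le j$ and $i$ in group $k$.

Apply Lemma \ref{lem:tiling} to each group. A \emph{profile} is a choice of $\sigma_k\in\{0,1\}$ and $0\le t_k\le u_k\le b$ for every $k$. There are $((b+1)(b+2))^p$ profiles. Fix one. For $T\subseteq\bigcup_kV_k$ put $T_k=T\cap V_k$, and let $\beta(T)$ be the concatenation of the vectors $\beta^{\sigma_k}(T_k)$, using the zero vector when $(\sigma_k,T_k)\notin\mathcal T$. Define
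\begin{align*}
 f_v(T)&=\zeta_v(\beta(T)),\qquad g_k(U)=W_k(1_U),\\
 h_k(T)&=1_{\{(\sigma_k,T_k)\in\mathcal T\}}\,W_k(\beta(T))\prod_{v\in T_k}f_v(T).
\end{align*}
These functions depend only on adjacent blocks, as Lemma \ref{lem:three} requires. By (\ref{eq:shift}), the summand in (\ref{eq:three}) is $W(\beta(T)+1_U)$ when all pairs $(\sigma_k,T_k)$ lie in $\mathcal T$, and zero otherwise. By Lemma \ref{lem:tiling}, the sum of (\ref{eq:three}) over all profiles is exactly $Y$.

Every nonzero value $F_v(S)$ is a monomial in the $\theta_{ij}$ with exponents between $-3$ and $3$. The weights thus have a common denominator of polynomial length. Since $Z$ is homogeneous, we may clear it and obtain integers of polynomial length. The tables are built in time $O^*(2^n)$, and Lemma \ref{lem:signs} evaluates each instance. Up to polynomial factors the total time is
\begin{equation}\label{eq:time}
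 \bigl((b+1)(b+2)\,c^{\,b+3}\bigr)^{p}.
\end{equation}

For (a), take $b=\lceil m/\log_23\rceil$. Then $p=1$ and (\ref{eq:time}) is $O^*(2^{m\log_3c})$. For a three-state field, apply Lemma \ref{lem:three} with $p=1$ and $b=m$ to the nested sum of section \ref{sec:example}, and add over $t_1,u_1$. Its factors are again monomials in the input with bounded exponents.

For (b), take $b$ constant. Each block is adjacent to at most $\ell\Delta+3$ blocks. By Lemma \ref{lem:layers} the weights have the constant in-degree
\begin{equation}\label{eq:d0}
 d_0=(\ell\Delta+3)(b+3).
\end{equation}
The ratio $\ell^{-1}\log_2((b+1)(b+2)c^{b+3})$ tends to $\log_3c$ as $b\to\infty$, so a large enough $b$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $c<3^{2/3}$. Under {\rm(H1)}, neither $Z$ nor the posterior probability of an edge has an algorithm of base $c$. Under {\rm(H2)}, this remains true for some fixed in-degree. If the hypotheses hold with $\omega/3$ in place of $2/3$, the conclusions hold for all $c<3^{\omega/3}$.
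\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the Boltzmann machine of a graph, with $\varepsilon$ small, and note that $c<3^\gamma$ is equivalent to $\log_3c<\gamma$.
\end{proof}

Koivisto and R\"oysk\"o \cite{kr} compute $Z$ with $n$ multi-subset transforms on $n+1$ elements. Hence (H1) also excludes a nearly linear algorithm for their transform. For this it is enough that the best exponent for Max-Cut, or for general Boltzmann machines, exceeds $\log_32=0.6309\ldots$.

Theorem \ref{thm:main} also bears on the base $3$ of Tian and He. The reduction uses no fast matrix multiplication, and it turns any base below $3$ into an exponential improvement over exhaustive search for Max-Cut. An elementary improvement of their base would thus give an elementary counterpart of Williams's algorithm.

In the algebraic model there is a second obstacle, which does not involve Max-Cut.

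\begin{proposition}\label{prop:multi}
Suppose that the polynomial $Z$ has arithmetic circuits of size $O^*(c^n)$ over a field. Then a multilinear polynomial in $b$ variables can be evaluated at $2^b$ points with nonzero coordinates by a circuit, with divisions, of size $O^*((4c/3)^b)$.
\end{proposition}

\begin{proof}
Put $t=\lfloor b/3\rfloor$. Lemma \ref{lem:three} with $p=1$, summed over $u_1$, gives a circuit of size $O^*(c^b)$ for the part of (\ref{eq:nested}) with $|T|=t$. The values of $h,g,f_v$ are its inputs. By the theorem of Baur and Strassen \cite{bs}, all first partial derivatives of a circuit's output can be computed with a constant factor increase in size. Differentiating in $h(T)$ gives all the numbers
\[
 E(T)=\sum_{U\supseteq T}g(U)\prod_{v\in U\setminus T}f_v(T),\qquad |T|=t.
\]
There is a family of at most $2b\,2^t$ sets $B\subseteq[b]$ such that, for every $T$ of size $t$, each subset of $T$ has the form $T\setminus B$. Indeed, a random family fails with probability at most $3^be^{-2b}<1$.

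Let the polynomial be $\sum_R\Phi_Rx^R$, where $x^R=\prod_{v\in R}x_v$. Index a batch of $\binom bt$ points as $x(T)$. For each $B$ in the family put $g(U)=\Phi_{U\triangle B}$. Let $f_v(T)$ be $x_v(T)$ if $v\notin B$ and $1/x_v(T)$ if $v\in B$. Then $x(T)^{T\triangle B}E(T)$ is the sum of the terms $\Phi_Rx(T)^R$ with $R\cap T=T\setminus B$. Adding one such sum for each subset of $T$ gives the value at $x(T)$. All batches together use $O^*(2^{b+t}/\binom bt)=O^*((4/3)^b)$ copies of the circuit.
\end{proof}

With $N=2^b$ and $c=2$, this size is $O(N^{1.416})$. The usual method, which splits the monomials in two and multiplies matrices (compare \cite{nz}), forms $N^{3/2}$ matrix entries. Any $c<3/\sqrt2\approx2.12$ would go below that.

\section{An Application: The BDeu Score with a Uniform Prior}
The weights used so far were chosen freely, whereas weights computed from data satisfy many relations. For example, they may give equal scores to Markov equivalent graphs. In this section we show that the lower bound survives for the BDeu score \cite{buntine,hgc} with equivalent sample size one.

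Suppose there are $N$ observations of $\nu$ variables, each with $N$ possible values. For a set $S$ of variables and a joint value $x$ of $S$, let $N_x$ count the observations with that value. The BDeu likelihood can be written as
\begin{equation}\label{eq:bdeu}
 \Pr(\text{data}\mid G)=N^{-N\nu}\prod_v\frac{\psi(G_v\cup\{v\})}{\psi(G_v)},\qquad
 \psi(S)=\prod_x\prod_{i=0}^{N_x-1}\bigl(1+iN^{|S|}\bigr).
\end{equation}
In particular $\psi(\emptyset)=N!$. We take the prior to be uniform over the DAGs of in-degree at most $d$.

\begin{theorem}\label{thm:bdeu}
Suppose that for every fixed $d$ the marginal likelihood in this model, or the posterior probability of an edge, can be computed exactly in time $c^\nu(\nu+N)^{O(1)}$. Then for all $\Delta$ and $\varepsilon>0$, Max-Cut on graphs of maximum degree $\Delta$ can be solved in time $O(2^{(\log_3c+\varepsilon)m})$. In particular {\rm(H2)} implies $c\ge3^{2/3}$.
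\end{theorem}

\begin{proof}
Take one instance from the proof of Theorem \ref{thm:main}(b), for the machine of a graph with the indeterminate $x$. Let $V$ be its set of $n$ nodes. By (\ref{eq:time}) it suffices to compute its sum $Z$ from polynomially many data sets of polynomial size on $n+O(\sqrt n)$ variables. Constants may depend on $b$ and $\Delta$, and we may assume that $n$ is large.

\emph{Options.} Each $F_v$ depends on at most $d_0$ nodes, and its nonzero values are powers $x^j$ with $|j|$ at most a constant $J$. Expanding (\ref{eq:mobius}) gives each node a list of at most $3^{d_0}$ \emph{options}. An option $o$ consists of a parent set and a monomial $\pm x^j$. Give it the exponent $e_o=j+J$ if the sign is positive, and $e_o=j+J+(2Jn+1)$ otherwise. Let
\[
 D(y)=\sum y^{\sum_v e_{o(v)}},
\]
where the sum is over the acyclic selections of one option $o(v)$ per node. Division of a total exponent by $2Jn+1$ gives the number of negative signs as quotient and $\sum(j+J)$ as remainder. The coefficients of $D$ therefore determine $Z$. The greedy process of Lemma \ref{lem:signs} tests whether $D=0$, so assume $D\ne0$. Let $e^*=O(n)$ be the largest $e_o$.

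\emph{Variables.} Put $d=d_0+2$. Add a set $A$ of $d$ nodes, and a set $Q$ of $O(\sqrt n)$ nodes large enough to give every option its own pair of elements of $Q$. Let $\nu=n+d+|Q|$. Enlarge the parent set of each option to size $d$ by adding its pair and, as needed, elements of $A$. Give each $q\in Q$ a single option, with parent set $A$ and exponent $0$. The nodes of $A$ have no options.

Call the parent sets of all these options \emph{listed parent sets}. Adding the node that owns the option gives a \emph{listed family}, of size $d+1$. Distinct options have distinct families. We claim that
\begin{equation}\label{eq:unique}
 \text{the family of an option contains no listed parent set but its own.}
\end{equation}
Every listed parent set other than $A$ contains two elements of $Q$, which settles the claim for $A\cup\{q\}$. Any other family contains exactly two elements of $Q$. A listed parent set inside it meets $Q$, so it contains this pair, and the pair identifies the option.

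\emph{Data.} Put $M=2(d+3)\nu^3(e^*+1)$, put $M_s=\nu^{2(d+1-s)}M$ for $0\le s\le d+1$, and let $N=M_0$. All these numbers are polynomial in $n$. For nonempty $S$ define
\[
 \mu(S)=\begin{cases}
 M+\nu^2e_o&\text{if $S$ is the family of option $o$},\\
 M_d-M&\text{if $S$ is a listed parent set},\\
 M_{|S|}&\text{for all other $S$ with $|S|\le d$},\\
 0&\text{otherwise.}\end{cases}
\]
In order of decreasing size, define integers $\xi(S)=\mu(S)-\sum_{K\supsetneq S}\xi(K)$. They vanish for $|S|>d+1$ and are nonnegative for $|S|=d+1$. They are nonnegative for $|S|=s\le d$ by induction, since
\[
 \sum_{K\supsetneq S}\xi(K)\le\sum_{v\notin S}\mu(S\cup\{v\})\le2\nu M_{s+1}\le M_s-M.
\]
For each $K$ create $\xi(K)$ pairs of observations that agree exactly on $K$. This uses at most $2\nu M_1\le N$ observations. Add single observations until there are $N$. Choose the values so that no value of any variable is repeated, except as prescribed within a pair. Exactly $\mu(S)$ pairs then agree on a nonempty set $S$. Thus
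\[
 \psi(S)=\rho_{|S|}^{\mu(S)},\qquad \rho_s=1+N^s,\qquad
 N\le\rho_s\le N^{d+2}\quad(1\le s\le d+1).
\]

\emph{Weights of the graphs.} Fix the integer $y=\rho_{d+1}^{\nu^2}$. Put $\psi_0=N!$, $\psi_s=\rho_s^{M_s}$ for $1\le s\le d$, and $\psi_{d+1}=1$. For $|S|\le d+1$ write $\psi(S)=\psi_{|S|}\chi(S)$. Then $\chi$ equals $\rho_d^{-M}$ on listed parent sets, $\rho_{d+1}^My^{e_o}$ on the family of $o$, and $1$ elsewhere. With $\lambda_s=\psi_{s+1}/\psi_s$, the product over $v$ in (\ref{eq:bdeu}) is
\begin{equation}\label{eq:split}
 \prod_v\lambda_{|G_v|}\cdot\prod_v\frac{\chi(G_v\cup\{v\})}{\chi(G_v)}.
\end{equation}
Since $N!\ge N^{N/2}$, we have $\psi_s\ge N^{M_s/2}$ for $0\le s\le d$. For $0\le s<d$ and large $\nu$ it follows that
\[
 \frac{\lambda_{s+1}}{\lambda_s}=\frac{\psi_s\psi_{s+2}}{\psi_{s+1}^2}
 \ge N^{M_s/2-2(d+2)M_{s+1}}\ge N^{M_{s+1}}\ge N^{\nu^2M}.
\]

In a topological order the $i$th node has at most $\min(i-1,d)$ parents. Call $G$ \emph{full} if equality holds for all $i$; this depends only on the number of edges. Put
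\[
 \Lambda=\prod_{i=1}^\nu\lambda_{\min(i-1,d)},\qquad
 R=\rho_{d+1}^{M(\nu-d)}\rho_d^{M(\nu-d-1)}.
\]
Each ratio of values of $\chi$ in (\ref{eq:split}) is at most $N^{3(d+2)M}$. If $G$ is not full, then (\ref{eq:split}) is therefore at most $\Lambda N^{-\nu^2M+3\nu(d+2)M}\le\Lambda N^{-M}$.

If $G$ is full, the set $K$ of its first $d+1$ nodes induces a complete DAG, and their ratios telescope to $\chi(K)$. All later nodes have $d$ parents. Call a full graph \emph{conforming} if, in some topological order, $K$ is a listed family and every later node uses one of its own options. In a full graph that is not conforming, (\ref{eq:unique}) shows that one of the factors $\rho_d^M$ or $\rho_{d+1}^M$ of $R$ is missing. In that case (\ref{eq:split}) is at most $\Lambda RN^{-M}y^{\nu e^*}$.

In a conforming graph $A\subseteq K$, because the nodes of $A$ have no options. The family of an option of a node in $V$ has at most $d_0<d$ elements of $A$. Hence $K=A\cup\{q\}$ for some $q\in Q$, and every node of $V$ uses an option. On $A\cup Q$ there are exactly $\kappa=d!\,(1+d|Q|)$ possible graphs: we order $A$, and then either give all of $Q$ the parent set $A$, or insert one element of $Q$ before one of the $d$ elements of $A$ and give the others the parent set $A$. Conversely, each of these graphs together with any acyclic selection on $V$ is conforming, and its value (\ref{eq:split}) is $\Lambda Ry^{\sum_ve_{o(v)}}$.

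\emph{Recovering $D$.} There are at most $2^{\nu^2}$ graphs. Put $H=2^{\nu^2}y^{\nu e^*}$, so that $1\le D(y)\le H$. The preceding bounds give
\begin{equation}\label{eq:recover}
 \frac{N^{N\nu}}{\Lambda R}\sum_G\Pr(\text{data}\mid G)=\kappa D(y)+\eta,\qquad
 0\le\eta\le HN^{-M}.
\end{equation}
Since $H\le N^{\nu^2+(d+2)\nu^3e^*}$, the choice of $M$ gives $H^2N^{-M}\le N^{-\nu^3}$.

The marginal likelihood is the sum in (\ref{eq:recover}) divided by the number of DAGs of in-degree at most $d$. This number follows from (\ref{eq:rec}) in polynomial time, as all terms then depend only on the sizes of the sets. Rounding (\ref{eq:recover}) down gives $\kappa D(y)$.

Suppose instead that we can compute edge posteriors. By (\ref{eq:recover}), the posterior is within total variation distance $HN^{-M}$ of its conditional law on conforming graphs, under which a selection has probability $y^{\sum_ve_{o(v)}}/D(y)$. For each possible edge into $V$ in turn, query its posterior and delete the options that disagree with the more probable outcome. Rebuild the data after each deletion, keeping $\nu$, $M$, $N$ and $y$ fixed. Each retained outcome has conditional probability at least $1/3$, which we know to within $HN^{-M}$. At the end one selection remains. The product of the estimates gives its original probability, and hence $D(y)$, with relative error $O(\nu^2HN^{-M})$. The absolute error is $O(\nu^2N^{-\nu^3})<1/2$, so rounding gives $D(y)$ again.

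The coefficients of $D$ are at most $2^{\nu^2}<y$. They are therefore the digits of $D(y)$ in base $y$. All numbers in the reduction have polynomial length, and the theorem follows.
\end{proof}

For the same data, score and in-degree, a most probable network can be found in time $O^*(2^\nu)$ \cite{sm}, and the average over pairs of a graph and an order takes the same time \cite{ks}. Under (H2), counting every graph exactly once costs an exponential factor more.

\section{Conclusion}
We have reduced exact inference in a Boltzmann machine with about $n\log_23$ units to exact averaging over Bayesian networks with $n$ nodes. Unless Max-Cut can be solved with an exponent below $2/3$, neither this average nor the multi-subset transform can be computed in time $O^*(2.08^n)$. Under the corresponding hypothesis for graphs of bounded degree, the bound holds for the BDeu score with a uniform prior and a sufficiently large constant in-degree.

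The lower bounds are conditional, and they do not determine the optimal base. The data in Theorem \ref{thm:bdeu} use polynomially many values per variable, and the case of binary data remains open. The reductions rely on exact values, so they place no restriction on sampling from the posterior or on estimating its averages to moderate precision.

\begin{thebibliography}{99}

\bibitem{abv} {\sc A.~Abboud, A.~Backurs, and V.~Vassilevska Williams}, {\em If the current clique algorithms are optimal, so is Valiant's parser}, SIAM J. Comput., 47 (2018), pp.~2527--2555.

\bibitem{bs} {\sc W.~Baur and V.~Strassen}, {\em The complexity of partial derivatives}, Theoret. Comput. Sci., 22 (1983), pp.~317--330.

\bibitem{buntine} {\sc W.~Buntine}, {\em Theory refinement on Bayesian networks}, in Proc. UAI, 1991.

\bibitem{chickering} {\sc D.~M. Chickering}, {\em Learning Bayesian networks is NP-complete}, in Learning from Data: Artificial Intelligence and Statistics V, Springer, 1996, pp.~121--130.

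\bibitem{duda} {\sc J.~Duda}, {\em Asymmetric numeral systems}, arXiv:0902.0271, 2009.

\bibitem{fk} {\sc N.~Friedman and D.~Koller}, {\em Being Bayesian about network structure}, Machine Learning, 50 (2003), pp.~95--125.

\bibitem{gk} {\sc A.~Golovnev and K.~Kutzkov}, {\em New exact algorithms for the 2-constraint satisfaction problem}, Theoret. Comput. Sci., 526 (2014), pp.~18--27.

\bibitem{hk23} {\sc J.~Harviainen and M.~Koivisto}, {\em Revisiting Bayesian network learning with small vertex cover}, in Proc. UAI, PMLR 216, 2023.

\bibitem{hk24} {\sc J.~Harviainen and M.~Koivisto}, {\em Faster perfect sampling of Bayesian network structures}, in Proc. UAI, PMLR 244, 2024, pp.~1558--1568.

\bibitem{hgc} {\sc D.~Heckerman, D.~Geiger, and D.~M. Chickering}, {\em Learning Bayesian networks: The combination of knowledge and statistical data}, Machine Learning, 20 (1995), pp.~197--243.

\bibitem{hvc} {\sc G.~E. Hinton and D.~van Camp}, {\em Keeping the neural networks simple by minimizing the description length of the weights}, in Proc. COLT, 1993.

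\bibitem{kr} {\sc M.~Koivisto and A.~R\"oysk\"o}, {\em Fast multi-subset transform and weighted sums over acyclic digraphs}, in Proc. SWAT, 2020; arXiv:2002.08475.

\bibitem{ks} {\sc M.~Koivisto and K.~Sood}, {\em Exact Bayesian structure discovery in Bayesian networks}, J. Mach. Learn. Res., 5 (2004), pp.~549--573.

\bibitem{nz} {\sc M.~N\"usken and M.~Ziegler}, {\em Fast multipoint evaluation of bivariate polynomials}, in Proc. ESA, 2004.

\bibitem{ott} {\sc S.~Ott, S.~Imoto, and S.~Miyano}, {\em Finding optimal models for small gene networks}, in Proc. Pacific Symposium on Biocomputing, 2004.

\bibitem{robinson} {\sc R.~W. Robinson}, {\em Counting labeled acyclic digraphs}, in New Directions in the Theory of Graphs, Academic Press, 1973, pp.~239--273.

\bibitem{sm} {\sc T.~Silander and P.~Myllym\"aki}, {\em A simple approach for finding the globally optimal Bayesian network structure}, in Proc. UAI, 2006.

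\bibitem{tvk} {\sc T.~Talvitie, A.~Vuoksenmaa, and M.~Koivisto}, {\em Exact sampling of directed acyclic graphs from modular distributions}, in Proc. UAI, 2019.

\bibitem{th} {\sc J.~Tian and R.~He}, {\em Computing posterior probabilities of structural features in Bayesian networks}, in Proc. UAI, 2009, pp.~538--547.

\bibitem{tbb} {\sc J.~Townsend, T.~Bird, and D.~Barber}, {\em Practical lossless compression with latent variables using bits back coding}, in Proc. ICLR, 2019.

\bibitem{valiant} {\sc L.~G. Valiant}, {\em The complexity of enumeration and reliability problems}, SIAM J. Comput., 8 (1979), pp.~410--421.

\bibitem{williams} {\sc R.~Williams}, {\em A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci., 348 (2005), pp.~357--365.

\end{thebibliography}
\end{document}
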